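# A Kesten Theorem for Heterogeneous Spatiotemporal GARCH Fields: Extreme Volatility, Contagion and Prediction at Unobserved Locations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the extremal behaviour of the spatiotemporal GARCH(1,1) model with spatially varying parameters and Gaussian innovation fields. The probability that volatility crosses a high threshold surface somewhere in the domain is asymptotically equal to a Brown–Resnick exponent whose variogram grows with the logarithm of the threshold. The approximation is uniform over all threshold surfaces and all sets of locations, and it covers the whole Matérn class. It yields a Kesten–Goldie theorem for the spatial maximum, with exact constants and logarithmic corrections that are absent for finitely many sites. It also gives the distance over which a volatility burst spreads. Finally, we find the best possible alarm for extreme volatility at an unobserved location. Its asymptotic hit rate is an explicit function of the kriging variance multiplied by the logarithm of the return period.

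## 1 Introduction

Volatility in financial markets comes in bursts, and the largest bursts affect many firms at once. GARCH models (Engle, 1982; Bollerslev, 1986) explain their size at a single location: the recursion turns light-tailed shocks into power-law tails (Kesten, 1973; Goldie, 1991; Mikosch and Stărică, 2000). Aouri and Otto (2025) placed such a recursion at every point of a continuous domain and coupled the points through a geostatistical innovation field. Their aims were to describe contagion and to predict volatility at unobserved sites, with a view to stress testing and systemic risk. Their analysis concerns covariances and parameter estimation, whereas these applications depend on the tails. How large can volatility become somewhere in the domain? How far does a burst spread? Can it be detected from other sites?

Earlier results relevant to these questions fall into three groups.

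1. For finitely many sites, the model is a stochastic recurrence equation with diagonal matrices. Mentemeier and Wintenberger (2022) and Damek (2025) showed that its coordinates are asymptotically independent unless their suitably powered multipliers coincide. Damek and Mentemeier (2025) obtained the exact order of joint exceedances for two groups of coordinates. The maximum over a fixed finite set of sites has a pure power tail.
2. For function-valued series, regular variation has been derived from heavy-tailed inputs (Meinguet and Segers, 2010; Balan, 2014). Here the inputs are light-tailed.
3. Exact asymptotics for suprema are classical for Gaussian fields (Pickands, 1969; Piterbarg, 1996), and extend to asymptotically Gaussian fields in the moderate deviation range (Chan and Lai, 2006). An extreme GARCH volatility is a large deviation of a non-Gaussian random walk.

None of these covers the volatility field. Any two of its sites are asymptotically independent, yet its paths are continuous, so the extent of a burst must shrink as its height grows.

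In this paper, we describe this regime exactly. Theorem 1 reduces every high crossing probability of the field to a Gaussian computation. Theorem 2 gives the exact tail of the spatial maximum. To our knowledge, it is the first Kesten–Goldie theorem for a continuum of coupled diagonal recursions. Theorem 3 solves the problem of predicting extreme volatility at an unobserved site.

The mechanism is that a burst with probability $p$ takes of order $\log(1/p)$ periods to build up. Suitably powered, the products of multipliers at different sites are likelihood ratios, and over this many periods neighbouring sites form a locally asymptotically normal family in the sense of Le Cam. The proofs borrow the exponential tilting behind the Kesten–Goldie theorem, the argument of Breiman (1965) for products, and Pickands' double-sum method. Likelihood ratios were used to study maxima of fields by Siegmund and Yakir (2000). The limit objects are those of Brown and Resnick (1977), Hüsler and Reiss (1989) and Kabluchko et al. (2009).

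Section 2 introduces the model and states the results. Section 3 specialises them to Matérn innovations, and Section 4 concludes. All proofs are in the Appendix.

## 2 Extremes of the Heterogeneous Spatiotemporal GARCH Model

On $\mathcal D=[0,1]^d$, consider
$$
Z_t(s)=\sigma_t(s)\eta_t(s),\qquad 
\sigma_t^2(s)=\omega(s)+\alpha(s)Z_{t-1}^2(s)+\beta(s)\sigma_{t-1}^2(s),\qquad t\in\mathbb Z. \tag{1}
$$
This is the specification in the simulations and the application of Aouri and Otto (2025). Throughout, $\zeta$ is a standard normal variable and $\bar\Phi$ is its survival function.

### 2.1 Model Assumptions

**Assumption 1.** The $\eta_t$ are i.i.d. continuous, centred, stationary Gaussian fields with unit variance. Their correlation function satisfies $|\rho(s-r)|<1$ for distinct $s,r\in\mathcal D$, and
$$2(1-\rho(h))\sim g(|h|)^2\quad\text{as }h\to0.$$
Here $g$ is continuous, strictly increasing and regularly varying at zero with index $H\in(0,1]$. Either $g(x)/x\to\infty$ as $x\to0$ (*rough case*), or $g(x)=g_0x$ (*smooth case*).

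Every Matérn covariance satisfies this assumption. We write $g(h)$ for $g(|h|)$, and define the spatial scale $q=q(L)$, for large $L$, by
$$L\,g(q)^2=1 .$$

**Assumption 2.** The functions $\omega,\alpha,\beta$ are positive and $C^1$ on $\mathcal D$, and $E\log(\alpha(s)\zeta^2+\beta(s))<0$ for every $s$.

The last condition is weaker than $\alpha+\beta<1$. With $A_t=\alpha\eta_t^2+\beta$, the stationary solution of (1) is $\sigma_t^2=\omega\sum_{n\ge0}A_{t-1}\cdots A_{t-n}$. By Lemma A.1, this series converges uniformly on $\mathcal D$ almost surely.

Let $\kappa(s)$ be the positive root of $E(\alpha(s)\zeta^2+\beta(s))^{\kappa}=1$, and let $f_s(z)=\kappa(s)\log(\alpha(s)z^2+\beta(s))$. Define
$$
\mu(s)=E\big[f_s(\zeta)e^{f_s(\zeta)}\big],\quad 
b(s)^2=\frac{E\big[f_s'(\zeta)^2e^{f_s(\zeta)}\big]}{\mu(s)},\quad 
J(s)=\frac{E\big[\nabla_sf_s(\zeta)\nabla_sf_s(\zeta)^\top e^{f_s(\zeta)}\big]}{\mu(s)} .
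$$
Both $\mu$ and $b$ are positive. The matrix $J$ measures heterogeneity and vanishes when $\alpha$ and $\beta$ are constant. At a single site, Goldie's theorem gives
$$
P(\sigma_t^2(s)>x)\sim K(s)\Big(\frac{\omega(s)}x\Big)^{\kappa(s)},\qquad 
K(s)=\frac{E[X^{\kappa(s)}-(X-1)^{\kappa(s)}]}{\mu(s)},\quad X=\frac{\sigma_t^2(s)}{\omega(s)}. \tag{2}
$$
The law of $\sigma_t^2(s)$ is continuous. We write $Q_p(s)$ for the level that it exceeds with probability $p$.

### 2.2 Brown–Resnick Approximation

A *comparison field* is a continuous centred Gaussian field $G$ on $\mathcal D$ whose variogram $\gamma(s,r)=E(G(s)-G(r))^2$ is positive for $s\neq r$ and satisfies
$$
\gamma(s,s+h)\sim b(s)^2g(h)^2+h^\top J(s)h\qquad\text{as }h\to0,\text{ uniformly in }s. \tag{3}
$$
In the rough case, and whenever $\alpha,\beta$ are constant, one can take $G(s)=b(s)\eta_0(s)$. Lemma A.2 shows that a comparison field always exists. Fix one, and set
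$$
V_L(s)=\exp\{\sqrt L\,G(s)-\tfrac L2\operatorname{Var}G(s)\}.
$$

**Theorem 1 (Uniform approximation).** *Let Assumptions 1 and 2 hold. For an arbitrary function $x:\mathcal D\to(0,\infty]$, put $p(s)=P(\sigma_t^2(s)>x(s))$ and $p_*=\sup_sp(s)$. Suppose $p_*>0$, and let $L=\log(1/p_*)+O(1)$. Then, as $p_*\to0$,*
$$
P\big(\sigma_t^2(s)>x(s)\text{ for some }s\in\mathcal D\big)=(1+o(1))\;E\Big[\sup_{s\in\mathcal D}p(s)V_L(s)\Big],
$$
*uniformly over all functions $x$.*

The expectation on the right is the exponent function of the Brown–Resnick field with variogram $L\gamma$. No regularity of $x$ is required. Setting $x=\infty$ outside a subset restricts the event to that subset. The theorem therefore covers regions, curves, fractal sets and monitoring networks, and all of these may change with the threshold. For two sites it gives the range of contagion.

**Corollary 1 (Contagion).** *As $p\to0$, uniformly in $s,r\in\mathcal D$,*
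$$
P\big(\sigma_t^2(r)>Q_p(r)\mid\sigma_t^2(s)>Q_p(s)\big)=2\bar\Phi\Big(\tfrac12\sqrt{\gamma(s,r)\log(1/p)}\Big)+o(1).
$$

A burst of probability $p$ thus extends over distances of order $q(\log(1/p))$. For fixed $s\ne r$, the corollary recovers the known asymptotic independence.

### 2.3 Tail of the Spatial Maximum

Let $B_H$ be the fractional Brownian field on $\mathbb R^d$ with $B_H(0)=0$ and variogram $|h|^{2H}$. Pickands' constant
$$
\mathcal H=\lim_{T\to\infty}T^{-d}E\sup_{h\in[0,T]^d}e^{B_H(h)-|h|^{2H}/2}
$$
exists and lies in $(0,\infty)$ (Piterbarg, 1996). In the smooth case, put $M(s)=g_0^2b(s)^2I_d+J(s)$. Define
$$
\mathcal P(s)=\begin{cases}\mathcal H\,b(s)^{d/H}&\text{in the rough case},\\ (2\pi g_0^2)^{-d/2}\sqrt{\det M(s)}&\text{in the smooth case}.\end{cases}
$$

**Theorem 2 (Kesten theorem for the field).** *Let Assumptions 1 and 2 hold. Write $\kappa_*=\min_s\kappa(s)$ and $\bar F(x)=P(\max_s\sigma_t^2(s)>x)$.*

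*(a) As $p\to0$,*
$$
P\big(\sigma_t^2(s)>Q_p(s)\text{ for some }s\big)\sim p\;q(\log(1/p))^{-d}\int_{\mathcal D}\mathcal P(s)\,ds .
$$

*(b) The function $\bar F$ is regularly varying with index $-\kappa_*$.*

*(c) If $\kappa$ is constant, then, as $x\to\infty$,*
$$
\bar F(x)\sim x^{-\kappa_*}\,q(\kappa_*\log x)^{-d}\int_{\mathcal D}K(s)\omega(s)^{\kappa_*}\mathcal P(s)\,ds .
$$

*(d) Suppose that $\kappa$ is $C^2$ and has a unique minimiser $s_*$, which is interior and has positive definite Hessian $\Sigma$. Then*
$$
\frac{\bar F(x)}{P(\sigma_t^2(s_*)>x)}\sim
\begin{cases}
\dfrac{(2\pi)^{d/2}\,\mathcal P(s_*)}{\sqrt{\det\Sigma}}\;\big\{q(\kappa_*\log x)\sqrt{\log x}\big\}^{-d}&\text{in the rough case},\\[3mm]
\sqrt{\det\big(I_d+\kappa_*\Sigma^{-1}M(s_*)\big)}&\text{in the smooth case}.
\end{cases}
$$

**Remark 1.** In case (c), the norm of $\sigma_t^2$ is regularly varying, but $\sigma_t^2$ is not regularly varying as an element of $C(\mathcal D)$. Indeed, conditionally on $\max_s\sigma_t^2(s)>x$, we have $\sigma_t^2(s)/x\to0$ in probability at every $s$. A weak limit of $\sigma_t^2/x$ would vanish identically and have norm at least one. The usual multivariate form of Kesten's theorem therefore has no direct analogue here.

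### 2.4 Prediction at Unobserved Locations

Suppose that the parameters are known and that returns are observed at $s_1,\dots,s_m$ at all times. Let $\mathcal G$ be the $\sigma$-field they generate. Since $\beta<1$, the returns determine the innovations at these sites.

Fix a target site $s_0$. Let $\hat\eta_t$ be the simple kriging predictor of $\eta_t(s_0)$ from $\eta_t(s_1),\dots,\eta_t(s_m)$, and assume that its kriging variance $v$ is less than one. Let $\hat\sigma_t^2$ be the stationary solution of
$$
\hat\sigma_t^2=\omega(s_0)+\Big\{\alpha(s_0)\frac{\hat\eta_{t-1}^2}{1-v}+\beta(s_0)\Big\}\hat\sigma_{t-1}^2 .
$$
It has the same law as $\sigma_t^2(s_0)$ and uses only returns observed before time $t$.

An *alarm* is any event in $\mathcal G$. Following the criterion of Verma et al. (2024) (see also Bobbia and Stoev, 2026), we limit the alarm rate and maximise the hit rate. For fixed $a>0$, set
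$$
\operatorname{Hit}(p)=\sup\big\{P\big(F\mid\sigma_t^2(s_0)>Q_p(s_0)\big):F\in\mathcal G,\ P(F)\le ap\big\}.
$$

**Theorem 3 (Optimal alarms).** *Let $\lambda=b(s_0)^2\,v\log(1/p)$. As $p\to0$, uniformly over all networks,*
$$
\operatorname{Hit}(p)=E\min\big(a,\;e^{\sqrt\lambda\,\zeta-\lambda/2}\big)+o(1).
$$
*For $a=1$, the right-hand side is $2\bar\Phi(\sqrt\lambda/2)+o(1)$. The alarm $\{\hat\sigma_t^2>Q_{ap}(s_0)\}$ attains this hit rate up to $o(1)$.*

For $a=1$, detection is asymptotically perfect if and only if $v\log(1/p)\to0$. If $v\log(1/p)\to\infty$, every alarm with rate $O(p)$ misses almost all bursts, even one that uses future data. The proof needs only joint Gaussianity of the innovations at $s_0,\dots,s_m$, so a nugget effect is allowed in this theorem.

## 3 Application to Matérn Innovations

For Matérn smoothness $\nu$, Theorem 2 gives the following orders for the ratio $\bar F(x)/\max_sP(\sigma_t^2(s)>x)$. This ratio is the factor by which the worst single site understates the risk over the whole domain.

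| Smoothness | $q(L)$ | Constant $\kappa$ | Minimum as in (d) |
|---|---|---|---|
| $\nu<1$ | $L^{-1/(2\nu)}$ | $(\log x)^{d/(2\nu)}$ | $(\log x)^{d/(2\nu)-d/2}$ |
| $\nu=1$ | $(L\log L)^{-1/2}$ | $(\log x\,\log\log x)^{d/2}$ | $(\log\log x)^{d/2}$ |
| $\nu>1$ | $L^{-1/2}$ | $(\log x)^{d/2}$ | $1$ |

The simulations of Aouri and Otto (2025) use $d=2$ and $\rho(h)=e^{-|h|/\theta}$, for which $q(L)=\theta/(2L)$. With constant parameters,
$$
\bar F(x)\sim\mathcal H\,b^4\Big(\frac{2\kappa\log x}{\theta}\Big)^2P(\sigma_t^2(s)>x).
$$
Their empirical study estimates a substantial nugget. A nugget bounds $v$ away from zero for every network that excludes $s_0$. By Theorem 3, the best hit rate then tends to zero with $p$, however many other firms are observed.

## 4 Conclusion

We showed that the extremes of a heterogeneous spatiotemporal GARCH field are those of a Brown–Resnick field whose variogram is proportional to the logarithm of the return period. This gives the tail of the spatial maximum, the range of contagion, and the limit of predictability at unobserved sites.

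The results concern GARCH(1,1) dynamics with Gaussian innovations, and Theorem 3 treats the parameters as known. The relevant large parameter is $\log(1/p)$, so convergence may be slow, and we give no rate. The proof of Theorem 1 uses the form of the multipliers only through Lemma A.1, which suggests a route to other innovation fields. Higher orders would require products of random matrices and are left open.

## A Appendix

Fix $t$ and let $\xi_i(s)=f_s(\eta_{t-i}(s))$ for $i\ge1$, with $\xi=\xi_1$. Put
$$
S_n=\sum_{i=1}^n\xi_i,\qquad \Lambda_n=e^{S_n},\qquad Y=(\sigma_t^2/\omega)^{\kappa}=\Big(\sum_{n\ge0}\Lambda_n^{1/\kappa}\Big)^{\kappa}.
$$
Each $\Lambda_n(s)$ is a mean-one martingale. Let $P_s$ be the tilted law, with density $\Lambda_n(s)$ on the $\sigma$-field $\mathcal F_n$ of the first $n$ innovation fields. Under $P_s$, the $\xi_i$ are i.i.d. and $E_s\xi(s)=\mu(s)$.

We write $\|\cdot\|_B$ for the supremum norm on $B$, omitting $B=\mathcal D$. An *$R$-window* is a cube in $\mathcal D$ of side at most $Rq$. For an integer $k$ with $q/2\le1/k\le q$, we divide $\mathcal D$ into $k^d$ congruent *cells* $B_j$, indexed by $j\in\{1,\dots,k\}^d$. The number of cells is at most a power of $L$. Constants $c,C>0$ may change from line to line. They may depend on $R$ in statements about $R$-windows, but never on $L$ or on locations.

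### A.1 Proofs of the Main Results

The proofs use the lemmas of Section A.2, which do not depend on this section. The two main inputs are the approximation within one window (Lemma A.5) and the bound for two cells (Lemma A.6).

**Proof of Theorem 1.**

**Step 1.** Put $u=e^L$ and $w(s)=u\,(\omega(s)/x(s))^{\kappa(s)}$. The crossing event is $\{\|wY\|>u\}$. By Lemma A.3, $p_*\to0$ forces $\sup w/u\to0$. Hence $u\,p(s)=(1+o(1))K(s)w(s)$ uniformly, and $c\le\sup w\le C$. It suffices to show that
$$
uP(\|wY\|>u)=(1+o(1))\,E\|KwV_L\|. \tag{4}
$$

**Step 2.** Let $w_j=\sup_{B_j}w$ and $w_+=\sum_jw_j\ge c$. Both sides of (4) are measures of unions.

- On the left, take $\mathsf m=uP$ and $E_j=\{\|wY\|_{B_j}>u\}$.
- On the right, take $\mathsf m'=P\otimes dy$ and $E_j'=\{0<y<\|KwV_L\|_{B_j}\}$.

Lemma A.6 gives
$$
\mathsf m(E_i\cap E_j)\le C(w_i+w_j)e^{-c|i-j|^H}+Ce^{-L}, \tag{5}
$$
and the same bound for $\mathsf m'(E_i'\cap E_j')$ without the last term. Also $\mathsf m'(E_j')\ge cw_j$, since $EV_L(s)=1$. The Cauchy–Schwarz inequality yields
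$$
\mathsf m'\Big(\bigcup_jE_j'\Big)\ge\frac{(\sum_j\mathsf m'(E_j'))^2}{\sum_{i,j}\mathsf m'(E_i'\cap E_j')}\ge cw_+ . \tag{6}
$$

**Step 3.** Order the cells and fix $R$. Let $N_j$ be the set of cells that precede $j$ and satisfy $|i-j|\le R$. Split the union according to the first event that occurs. By (5),
$$
0\le\sum_j\Big\{\mathsf m\Big(E_j\cup\bigcup_{i\in N_j}E_i\Big)-\mathsf m\Big(\bigcup_{i\in N_j}E_i\Big)\Big\}-\mathsf m\Big(\bigcup_jE_j\Big)
\le\sum_{|i-j|>R}\mathsf m(E_i\cap E_j)\le\epsilon_Rw_++o(1), \tag{7}
$$
where $\epsilon_R\to0$ as $R\to\infty$. The same holds for $\mathsf m'$.

**Step 4.** Let $I$ be $N_j$ or $N_j\cup\{j\}$, and put $w_I=\max_{i\in I}w_i$. The cells of $I$ lie in a $(2R+1)$-window. If $w_I\ge e^{-\sqrt L}$, apply Lemma A.5 at level $u/w_I$, with the weight $w/w_I$ restricted to these cells. This gives, uniformly in $j$,
$$
\mathsf m\Big(\bigcup_{i\in I}E_i\Big)-\mathsf m'\Big(\bigcup_{i\in I}E_i'\Big)=o(w_I).
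$$
If $w_I<e^{-\sqrt L}$, both terms are $O(e^{-\sqrt L})$ by (5) with $i=j$. For fixed $R$, these errors sum to $o(w_+)$. By (7), the two measures of the full unions differ by at most $(2\epsilon_R+o(1))w_+$. Let $L\to\infty$ and then $R\to\infty$. In view of (6), this proves (4). ∎

**Proof of Corollary 1.** Apply Theorem 1 with $x=Q_p$ at $s$ and $r$, and $x=\infty$ elsewhere. Then use $E\max(V_L(s),V_L(r))=2-2\bar\Phi(\tfrac12\sqrt{L\gamma(s,r)})$ and inclusion–exclusion. ∎

**Proof of Theorem 2.**

**Step 1.** For a fixed integer $T$, take $k=T\lceil1/(Tq)\rceil$ and group the cells into cubes $D_l$ of $T^d$ cells. Call weights $w=w_L\ge0$ *flat* if $\sum_l|D_l|\operatorname{osc}_{D_l}w=o(\int w)$ for every $T$. We claim that flat weights satisfy
$$
E\|wV_L\|\sim q^{-d}\int_{\mathcal D}w\,\mathcal P . \tag{8}
$$
Bonferroni's inequalities and Lemma A.6 give
$$
0\le\sum_lE\|wV_L\|_{D_l}-E\|wV_L\|\le CT^{d-1}\sum_l\sup_{D_l}w .
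$$
By Lemma A.4, $E\|V_L\|_{D_l}=E\sup_{[0,T]^d}e^{W_s}+o(1)$ uniformly for $s\in D_l$, where $W_s$ is the limit field defined there. It remains to check that $T^{-d}E\sup_{[0,T]^d}e^{W_s}\to\mathcal P(s)$ uniformly in $s$. In the rough case, this follows from self-similarity and the definition of $\mathcal H$. In the smooth case, completing the square with $\Xi=M(s)^{1/2}/g_0$ gives
$$
E\sup_{[0,T]^d}e^{W_s}=(2\pi)^{-d/2}\int_{\mathbb R^d}e^{-\operatorname{dist}(z,\,\Xi[0,T]^d)^2/2}\,dz\sim(2\pi)^{-d/2}\,T^d\det\Xi .
$$
Letting $L\to\infty$ and then $T\to\infty$ proves (8).

**Step 2.** Part (a) follows from Theorem 1 and (8) with a constant weight. For a constant threshold $x$, Lemma A.3 makes (2) uniform in $s$. We may therefore take $L=\kappa_*\log x$ and obtain, for every fixed $a>0$,
$$
\bar F(ax)\sim E\big\|K\,(\omega/(ax))^{\kappa}\,V_L\big\|. \tag{9}
$$
This is at least $cx^{-\kappa_*}$. Since $E\|V_L\|\le Ck^d$, the sites with $\kappa>\kappa_*+\epsilon$ contribute at most $L^Cx^{-\kappa_*-\epsilon}$. Hence $\bar F(ax)/\bar F(x)\to a^{-\kappa_*}$, which is (b). Part (c) follows from (9) and (8).

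**Step 3.** In (d), let $w(s)=x^{-(\kappa(s)-\kappa_*)}$. Then
$$w(s)\le e^{-c|s-s_*|^2\log x},\qquad |\nabla w(s)|\le C|s-s_*|\,(\log x)\,e^{-c|s-s_*|^2\log x}.$$
In the rough case $q\sqrt{\log x}\to0$, so $K\omega^\kappa w$ is flat. The result follows from (8), (9) and Laplace's method.

In the smooth case, $q$ has order $(\log x)^{-1/2}$. The sites with $|s-s_*|>T/\sqrt{\log x}$ contribute at most $C\sum\sup_{B_j}w$ to $E\|wV_L\|$, the sum running over the cells that contain such sites. This is uniformly small when $T$ is large. On the remaining sites, apply Lemma A.4 with base point $s_*$ and write $s=s_*+h/\sqrt{\log x}$. With $\zeta_*\sim N(0,\kappa_*M(s_*))$, the ratio in (d) converges to
$$
E\sup_{h\in\mathbb R^d}\exp\{h^\top\zeta_*-\tfrac12h^\top(\Sigma+\kappa_*M(s_*))h\}
=\Big\{\frac{\det(\Sigma+\kappa_*M(s_*))}{\det\Sigma}\Big\}^{1/2}.\qquad∎
$$

**Proof of Theorem 3.** Put $u=1/p$ and $L=\log u$. It suffices to treat sequences along which $\lambda\to\lambda_0\in[0,\infty]$. The case $v=0$ is trivial. We use only that $\eta_t(s_0)=\hat\eta_t+e_t$, where both terms are i.i.d. Gaussian sequences, $\hat\eta$ is $\mathcal G$-measurable, and $e$ is independent of $\mathcal G$.

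**Step 1.** Let $\lambda_0<\infty$. Take two copies of $\sigma_t^2(s_0)$ with the same $\hat\eta$ and independent errors $e$. Let $U_1,U_2$ be these copies transformed to the standard Pareto scale, $P(U_i>y)=1/y$ for $y\ge1$. Let $U_0$ be the same transform of $\hat\sigma_t^2$.

Consider an auxiliary model on $[0,1]^2$, with constant parameters equal to those at $s_0$ and with $\rho(h)=\cos h_1\cos h_2$. It satisfies Assumptions 1 and 2. If $\sin^2\vartheta=v$, its volatilities at $(0,0)$, $(\vartheta,0)$ and $(0,\vartheta)$ have the same joint law as the three volatilities above. For $G=b\eta_0$, the values of $L\gamma$ between these sites tend to $\lambda_0$, $\lambda_0$ and $2\lambda_0$. Theorem 1 and inclusion–exclusion therefore give
$$
uP(U_1>u,\,U_2>u)\to E\min(e^{W_1},e^{W_2}),\qquad uP(U_0>u/a',\,U_1>u)\to E\min(a',e^{W_1}) \tag{10}
$$
for each $a'>0$. Here $W_1,W_2$ are independent $N(-\lambda_0/2,\lambda_0)$ variables, which we take independent of everything else.

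**Step 2.** Let $\Psi=P(U_1>u\mid\mathcal G)$ and $\Psi'=P(U_0e^{W_2}>u\mid\mathcal G)$. Then
$$
E\Psi^2=P(U_1>u,U_2>u),\quad E\Psi\Psi'=P(U_1>u,U_0>ue^{-W_2}),\quad uE\Psi'^2=E\min(u,e^{W_1},e^{W_2}).
$$
By (10) and bounded convergence, $uE\Psi^2$, $uE\Psi\Psi'$ and $uE\Psi'^2$ all tend to $E\min(e^{W_1},e^{W_2})$. Hence $uE(\Psi-\Psi')^2\to0$. By the Cauchy–Schwarz inequality, uniformly over $F\in\mathcal G$ with $P(F)\le a/u$,
$$
P(F\mid U_1>u)=uE[\Psi1_F]=uE[\Psi'1_F]+o(1).
$$
Since $\Psi'$ is a nondecreasing function of $U_0$, the last expectation is largest for $F=\{U_0>u/a\}$. For this alarm, $uE[\Psi'1_F]=E\min(a,e^{W_2})$ once $u\ge a$. This proves the theorem for finite $\lambda_0$.

**Step 3.** Let $\lambda_0=\infty$ and fix $\lambda'<\infty$. Write $e$ as a sum of two independent i.i.d. Gaussian sequences, the second with variance $\lambda'/(b(s_0)^2L)$. Adding the first to $\mathcal G$ can only increase the optimal hit rate. Step 2 gives
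$$\limsup\operatorname{Hit}(p)\le E\min(a,e^{\sqrt{\lambda'}\zeta-\lambda'/2}),$$
and the right-hand side tends to zero as $\lambda'\to\infty$. ∎

### A.2 The Local Approximation

Let $\mathfrak h(s,r)^2=E(e^{\xi(s)/2}-e^{\xi(r)/2})^2$ be the squared Hellinger distance between the one-step tilted laws.

**Lemma A.1.**

1. *The function $\kappa$ is $C^1$, each $\xi(s)$ has a density, $\xi\ge-C$, and $E\|e^\xi\|^a<\infty$ for all $a>0$.*
2. *For each $a>0$, $E_s\exp\{a|\xi(r)-\xi(r')|/g(r-r')\}$ is bounded over all $s$ and $r\ne r'$.*
3. *As $|s-r|\to0$, $4\mathfrak h(s,r)^2/\mu(s)\sim\gamma(s,r)$ uniformly. On $\mathcal D^2$, both $\mathfrak h(s,r)^2$ and $\gamma(s,r)$ lie between constant multiples of $g(s-r)^2$.*
4. *For $0<a<1$, there is $\theta_a<1$ with $E\|\Lambda_n\|^a\le C\theta_a^n$. Moreover, $E\|Y\|^a<\infty$.*

*Proof.* (1) The implicit function theorem shows that $\kappa$ is a smooth function of $(\alpha,\beta)$, and so are $\mu$ and $b$. The remaining claims follow from $\min\beta>0$ and Fernique's theorem.

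(2) We have $|f_s'|\le C$ and $|\nabla_sf_s(z)|\le C(1+|z|)$. Thus
$$|\xi(r)-\xi(r')|\le C|\eta(r)-\eta(r')|+C|r-r'|(1+|\eta(r)|),$$
where $\eta=\eta_{t-1}$. Use $|h|\le Cg(h)$, Gaussian tails and the Cauchy–Schwarz inequality.

(3) Expand $\psi_s=e^{f_s/2}$ in normalised Hermite polynomials, with coefficients $a_n(s)$. With $\rho=\rho(s-r)$,
$$
\mathfrak h(s,r)^2=E(\psi_s(\zeta)-\psi_r(\zeta))^2+2\sum_na_n(s)a_n(r)(1-\rho^n).
$$
In Gaussian $L^2$, the map $s\mapsto\psi_s$ is $C^1$ and $s\mapsto\psi_s'$ is continuous. With $h=r-s$, the first term is therefore $\frac14\mu(s)h^\top J(s)h+o(|h|^2)$. The sequences $(\sqrt n\,a_n(s))_n$ form a compact subset of $\ell^2$, and $1-\rho^n\le n(1-\rho)$. So the second term is uniformly equivalent to
$$2(1-\rho)\sum_nna_n(s)^2=2(1-\rho)E\psi_s'(\zeta)^2\sim\tfrac14\mu(s)b(s)^2g(h)^2 .$$
This gives the local equivalence. For $s\neq r$, the pair $(\eta(s),\eta(r))$ has a positive density, so $\mathfrak h(s,r)>0$. Continuity and compactness give the global bounds.

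(4) Jensen's inequality gives $Ee^{a\xi(s)}<1$. By dominated convergence, each $s$ has a neighbourhood $O$ with $E\sup_Oe^{a\xi}<1$. A finite cover proves the first claim. The variable $\Theta$ defined by $\Theta^a=\sum_n\theta_a^{-n/2}\|\Lambda_n\|^a$ then has a finite $a$-th moment, and $\|\Lambda_n\|\le\Theta\,\theta_a^{n/(2a)}$. Hence the series defining $Y$ converges uniformly, and $\|Y\|\le C\Theta$. ∎

**Lemma A.2.** *A comparison field exists.*

*Proof.* In the rough case, $b\eta_0$ satisfies (3), because $b$ is Lipschitz and $|h|=o(g(h))$.

In the smooth case, we use the spirals of Nash (1954). Say that a smooth map $\varphi$ into a Euclidean space induces the matrix field $(D\varphi)^\top D\varphi$. Direct sums of maps add these fields. For a vector $e$ and a smooth function $\chi$, the map
$$s\mapsto\epsilon\chi(s)\big(\cos(e^\top s/\epsilon),\,\sin(e^\top s/\epsilon)\big)$$
induces $\chi^2ee^\top+\epsilon^2\nabla\chi\nabla\chi^\top$. By a partition of unity, every continuous positive definite matrix field is thus a uniform limit of induced fields.

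Start with $\varphi_0(s)=\epsilon s$, where $\epsilon$ is so small that $M_1=M-\epsilon^2I_d$ is positive definite. Given $M_n$, choose $\varphi_n$ with $\varphi_n(0)=0$ that induces a field between $\frac12M_n$ and $\frac34M_n$. Subtract this field from $M_n$ to obtain $M_{n+1}$. The induced fields sum to $M$, and $\|D\varphi_n\|^2\le C2^{-n}$. For independent standard normal vectors $\zeta_n$, the field $G=\sum_n\varphi_n^\top\zeta_n$ therefore satisfies (3). It also satisfies $\epsilon^2|s-r|^2\le\gamma(s,r)\le C|s-r|^2$, and so has a continuous version. ∎

The next lemma is Goldie's theorem with uniformity in the site. Its proof is the Wiener–Ikehara argument with a parameter.

**Lemma A.3.** *The function $K$ is continuous and positive. The function $k_s(y)=yP(Y(s)>y)$ is bounded on $\mathcal D\times(0,\infty)$, and $k_s(y)\to K(s)$ uniformly in $s$ as $y\to\infty$.*

*Proof.* Write $X=Y^{1/\kappa}$ at the site $s$. Then $(X-1)^\kappa$ is the product of $e^{\xi(s)}$ and an independent copy of $Y$. For $\frac12<\operatorname{Re}z<1$, it follows that
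$$
(1-Ee^{z\xi(s)})\,EY^z=E[X^{\kappa z}-(X-1)^{\kappa z}].
$$
The integrand on the right is at most $C(1+|z|)(1+Y^{\operatorname{Re}z-1/\kappa})$ in modulus. By Lemma A.1(4), the right side is analytic on a strip $\frac12<\operatorname{Re}z<1+\epsilon$ and jointly continuous in $(s,z)$. So is $Ee^{z\xi(s)}$. In particular, $K$ is continuous and positive.

For $\frac12<\operatorname{Re}z\le1$, the function $1-Ee^{z\xi(s)}$ vanishes only at $z=1$, where its derivative is $-\mu(s)$. Hence $\Upsilon_s(z)=EY^z-K(s)/(1-z)$ extends to a jointly continuous function up to the line $\operatorname{Re}z=1$.

Let $\mathsf n_s(dy)=e^yP(\log Y(s)\in dy)$, a measure on $[0,\infty)$. Let $\phi(y)=\int\hat\phi(\vartheta)e^{i\vartheta y}d\vartheta$ be a Fejér probability kernel of any bandwidth, so that $\hat\phi$ has compact support. Insert a factor $e^{-\delta y}$, apply Fubini's theorem and let $\delta\downarrow0$. This gives
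$$
\int\phi(y-x)\,\mathsf n_s(dy)-K(s)\int_0^\infty\phi(y-x)\,dy=\int\hat\phi(\vartheta)e^{-i\vartheta x}\Upsilon_s(1+i\vartheta)\,d\vartheta .
$$
The right side is bounded, so the masses $\mathsf n_s([x,x+1])$ are uniformly bounded. It also tends to zero uniformly in $s$ as $x\to\infty$, by the Riemann–Lebesgue lemma for a compact family in $L^1$.

Let $s_n\to s$ and $x_n\to\infty$. Every vague limit $\mathsf n$ of $\mathsf n_{s_n}(x_n+\cdot)$ satisfies $\mathsf n*\phi\equiv K(s)$ for all Fejér kernels. Thus $\mathsf n=K(s)\,dy$. Both claims about $k_s$ now follow from $k_s(e^x)=\int_{(x,\infty)}e^{x-y}\,\mathsf n_s(dy)$ and the bound on unit intervals. ∎

Define $\Gamma_s(h)=b(s)^2|h|^{2H}$ in the rough case and $\Gamma_s(h)=h^\top M(s)h/g_0^2$ in the smooth case. Let $W_s$ be the Gaussian field with $W_s(0)=0$, variogram $\Gamma_s(h-h')$ and mean $-\Gamma_s(h)/2$. For an $R$-window $B$ and a base point $s\in B$, put
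$$
\Delta_n(r)=S_n(r)-S_n(s),\qquad\Omega_n=\|\Delta_n\|_B .
$$

**Lemma A.4.**

1. *For all $n\ge0$ and $0\le\lambda\le c\sqrt L$,*
$$E_se^{\lambda\Omega_n}\le C\exp\{C(\lambda+\lambda^2)n/L\}. \tag{11}$$
2. *Suppose that $L\to\infty$, $s\to s_\infty$, $n\mu(s)/L\to1$, and the cubes $(B-s)/q$ converge. Under $P_s$, the field $h\mapsto\Delta_n(s+qh)$ converges weakly to $W_{s_\infty}$ in the uniform topology, with the cubes identified by affine maps.*
3. *Under the law with density $V_L(s)$, the field $\log(V_L/V_L(s))$ satisfies (11) with $n=L$ and has the same weak limit.*

*Proof.* (1) For $r,r'\in B$, write $\delta=\xi(r)-\xi(r')$ and $g=g(r-r')\le CL^{-1/2}$. Since $E_{r'}e^\delta=1$, Lemma A.1(2) gives $|E_{r'}\delta|\le Cg^2$. Also
$$|E_s\delta-E_{r'}\delta|=|E_s[(1-e^{\xi(r')-\xi(s)})\delta]|\le CL^{-1/2}g .$$
Therefore, for $|\lambda|g\le1$,
$$
E_s\exp\{\lambda(S_n(r)-S_n(r'))\}\le\exp\{Cn(|\lambda|L^{-1/2}g+\lambda^2g^2)\}. \tag{12}
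$$
Chain over the dyadic grids of $B$. Level $l\ge0$ has at most $C2^{ld}$ links, and Potter's bounds give $g\le C2^{-lH/2}L^{-1/2}$ on each of them. Let $T_l$ be the largest absolute increment of $S_n$ over these links, so that $\Omega_n\le2\sum_lT_l$. Choose weights $\pi_l$ proportional to $2^{-lH/2}$ that sum to one. Hölder's inequality and (12) give
$$
E_se^{\lambda\Omega_n}\le\prod_l\big(E_se^{2\lambda T_l/\pi_l}\big)^{\pi_l}\le\prod_l\big(C2^{ld}e^{C(\lambda+\lambda^2)n/L}\big)^{\pi_l},
$$
which proves (11).

(2) Write $\delta_r=\xi(r)-\xi(s)$. We have $E_se^{\delta_r}=1$ and $\mathfrak h(r,r')^2=E_s(e^{\delta_r/2}-e^{\delta_{r'}/2})^2$. Taylor expansion and Lemma A.1(2) give
$$
E_s\delta_r=-\tfrac12E_s\delta_r^2+O(L^{-3/2}),\qquad E_s(\delta_r-\delta_{r'})^2=4\mathfrak h(r,r')^2+O(L^{-3/2}).
$$
By Lemma A.1(3) and regular variation, $4n\,\mathfrak h(s+qh,s+qh')^2\to\Gamma_{s_\infty}(h-h')$. Lyapunov's theorem gives convergence of the finite-dimensional laws. Taking $\lambda=\pm1/(\sqrt L\,g)$ in (12) bounds the $j$-th absolute moment of an increment by $C_j|h-h'|^{jH/2}$, for every $j$. Kolmogorov's criterion gives tightness.

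(3) Under this law, the field is Gaussian with variogram $L\gamma$ and mean $-L\gamma(s,\cdot)/2$. Since $\sqrt\gamma$ is a metric, $|\gamma(s,r)-\gamma(s,r')|\le CL^{-1/2}g(r-r')$. Thus (12) holds with $n=L$, and the arguments above apply. ∎

The next lemma is the central step. It separates the spatial shape of a burst from its height.

**Lemma A.5.** *Fix $R$. As $L\to\infty$,*
$$
yP(\|wY\|_B>y)=E\|KwV_L\|_B+o(1),
$$
*uniformly over $R$-windows $B$, functions $w:B\to[0,1]$ and levels $y$ with $|\log y-L|\le\sqrt L$. Moreover, $E\|V_L\|_B\le C$.*

*Proof.* The last bound follows from Lemma A.4(3). Fix $s\in B$ and $\epsilon>0$, and put
$$
n_0=\lfloor L/\mu(s)-L^{3/4}\rfloor,\qquad n_1=\lceil L/\mu(s)+L^{3/4}\rceil,\qquad\tau=L^{1/10}.
$$
For $n\ge n_0$, define a process that uses the multipliers at $s$ after step $n_0$:
$$
\tilde\Lambda_n(r)=\Lambda_{n_0}(r)\frac{\Lambda_n(s)}{\Lambda_{n_0}(s)},\qquad 
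\tilde Y(r)=\Big(\sum_{n\ge n_0}\tilde\Lambda_n(r)^{1/\kappa(s)}\Big)^{\kappa(s)}=\Lambda_{n_0}(r)\,Y' .
$$
Here $Y'$ is a copy of $Y(s)$ that is independent of $\mathcal F_{n_0}$.

**Step 1.** Let $N=\lceil C_0L\rceil>n_1$, $\theta=\theta_{1/2}$ and $\Omega_n^*=\max(\Omega_n,\Omega_{n\wedge n_0})$. We show that each of the following five events has probability $o(1/y)$. For the last three we use the inequality
$$P(F\cap\{\Lambda_n(s)\chi>z\})\le z^{-1}E_s[\chi1_F],$$
valid for $F\in\mathcal F_n$ and $\mathcal F_n$-measurable $\chi\ge0$.

- *For some $n>N$, $\|\Lambda_n\|_B$ or $\|\tilde\Lambda_n\|_B$ exceeds $\theta^n$.* By Lemma A.1(4) and independence, the square roots of both norms have expectation at most $C\theta^n$. The probability is at most $Ce^{-2L}$ if $C_0$ is large.
- *For some $n$, $\Lambda_n(s)>ye^\tau$.* By Doob's inequality, the probability is at most $e^{-\tau}/y$.
- *For some $n\le N$, $\Omega_n^*>\tau$ and $\Lambda_n(s)e^{\Omega_n^*}>ye^{-\tau}$.* By (11) with $\lambda=3$, the probability is at most $CLe^{\tau}e^{-2\tau}/y$.
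- *For some $n\le N$ outside $[n_0,n_1]$, $ye^{-2\tau}<\Lambda_n(s)\le ye^\tau$.* This forces $|S_n(s)-n\mu(s)|\ge cL^{3/4}$. By Bernstein's inequality under $P_s$, the probability is at most $CLe^{2\tau}e^{-c\sqrt L}/y$.
- *For some $n\in[n_0,n_1]$, $\Lambda_n(s)>ye^{-2\tau}$ and $\|\log(\Lambda_n/\tilde\Lambda_n)\|_B>\epsilon$.* Under $P_s$, this norm has the law of $\Omega_{n-n_0}$, and $n-n_0\le3L^{3/4}$. By (11) with $\lambda=L^{1/8}$, the probability is at most $CLe^{2\tau}e^{-\epsilon L^{1/8}}/y$.

**Step 2.** Suppose that none of these events occurs, and let $I=\{n\le N:\Lambda_n(s)>ye^{-2\tau}\}$. Then $I\subset[n_0,n_1]$, and $e^{-\epsilon}\le\Lambda_n/\tilde\Lambda_n\le e^\epsilon$ on $B$ for $n\in I$.

For $n\le N$ outside $I$, both $\Lambda_n$ and, where defined, $\tilde\Lambda_n$ are at most $\Lambda_n(s)e^{\Omega_n^*}\le ye^{-\tau}$ on $B$. All indices outside $I$ therefore contribute $o(y^{1/\kappa(r)})$ to $Y(r)^{1/\kappa(r)}$ and $o(y^{1/\kappa(s)})$ to $\tilde Y(r)^{1/\kappa(s)}$.

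Finally, replacing $\kappa(r)$ by $\kappa(s)$ in $(\sum_{n\in I}\Lambda_n(r)^{1/\kappa})^\kappa$ changes it by a factor of at most $(N+1)^{|\kappa(r)-\kappa(s)|}$. This factor tends to one, because $q\le CL^{-1/2}$. Since $w\le1$, we conclude that
$$
P(\|w\tilde Y\|_B>e^{2\epsilon}y)-o(1/y)\le P(\|wY\|_B>y)\le P(\|w\tilde Y\|_B>e^{-2\epsilon}y)+o(1/y). \tag{13}
$$

**Step 3.** Let $y'=e^{\pm2\epsilon}y$, and assume that $w$ is not identically zero. Conditioning on $\mathcal F_{n_0}$ and tilting gives
$$
y'P(\|w\tilde Y\|_B>y')=E_s\Big[\|we^{\Delta_{n_0}}\|_B\;k_s\big(y'/\|w\Lambda_{n_0}\|_B\big)\Big].
$$
Under $P_s$, we have $S_{n_0}(s)=L-\mu(s)L^{3/4}+O_P(\sqrt L)$ and $\Omega_{n_0}=O_P(1)$. The argument of $k_s$ therefore tends to infinity in probability, uniformly. By Lemma A.3 and (11), the expectation equals $K(s)E_s\|we^{\Delta_{n_0}}\|_B+o(1)$.

Every sequence of windows has a subsequence to which Lemma A.4(2) and (3) apply. The functionals $\varphi\mapsto\|we^\varphi\|_B$, for $0\le w\le1$, are equicontinuous and dominated by $e^{\|\varphi\|_B}$. This bound is uniformly integrable by (11). Skorokhod's representation then gives $E_s\|we^{\Delta_{n_0}}\|_B=E\|wV_L\|_B+o(1)$, uniformly in $w$. Use the continuity of $K$ and let $\epsilon\to0$ in (13). ∎

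**Lemma A.6.** *For all large $L$, all cells $B_i,B_j$ and all $w_i,w_j\ge0$,*
$$
E\min\big(w_i\|V_L\|_{B_i},\,w_j\|V_L\|_{B_j}\big)\le C\sqrt{w_iw_j}\,e^{-c|i-j|^H}.
$$
*If $w_i,w_j$ are at most a fixed constant, then also*
$$
e^LP\big(w_i\|Y\|_{B_i}>e^L,\ w_j\|Y\|_{B_j}>e^L\big)\le C\sqrt{w_iw_j}\,e^{-c|i-j|^H}+Ce^{-L}.
$$

*Proof.* **Step 1.** Every cell satisfies
$$
P(\|Y\|_{B_i}>y)\le C/y+Ce^{-2L}\qquad\text{for all }y>0. \tag{14}
$$
This is trivial for $y$ below a fixed constant. For larger $y\le e^{2L}$, apply Lemma A.5 with $\log y$ in place of $L$. This is allowed because $q(L)\le Rq(\log y)$ for a fixed $R$. For $y>e^{2L}$, use monotonicity.

**Step 2.** Let $n=\lfloor\delta L\rfloor$, with $\delta>0$ so small that
$$
P\Big(\max_{l\le n}\|\Lambda_l\|>e^{L/2}\Big)\le e^{-3L}\sum_{l\le n}\big(E\|e^\xi\|^6\big)^l\le Ce^{-2L}.
$$
We have $Y^{1/\kappa}=\sum_{l<n}\Lambda_l^{1/\kappa}+(\Lambda_nY'')^{1/\kappa}$, where the field $Y''$ is a copy of $Y$ independent of $\mathcal F_n$. Outside the event just bounded, $w_i\|Y\|_{B_i}>e^L$ therefore forces $w_i\|\Lambda_n\|_{B_i}\|Y''\|_{B_i}>ce^L$, and likewise for $j$. Conditioning on $\mathcal F_n$ and using (14), the left side of the second assertion is at most
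$$
C\,E\min\big(w_i\|\Lambda_n\|_{B_i},\,w_j\|\Lambda_n\|_{B_j}\big)+Ce^{-L}.
$$

**Step 3.** Let $s_i,s_j$ be the centres of the two cells, and let $\Omega_n^{(i)},\Omega_n^{(j)}$ be the corresponding oscillations. Bound the minimum by the geometric mean. Hölder's inequality with exponents $2,4,4$ gives
$$
E\sqrt{\|\Lambda_n\|_{B_i}\|\Lambda_n\|_{B_j}}\le\Big(E\sqrt{\Lambda_n(s_i)\Lambda_n(s_j)}\Big)^{1/2}\Big(E_{s_i}e^{2\Omega_n^{(i)}}\Big)^{1/4}\Big(E_{s_j}e^{2\Omega_n^{(j)}}\Big)^{1/4}.
$$
The last two factors are bounded by (11). By Lemma A.1(3),
$$
E\sqrt{\Lambda_n(s_i)\Lambda_n(s_j)}=\big(1-\tfrac12\mathfrak h(s_i,s_j)^2\big)^n\le e^{-cLg(s_i-s_j)^2}.
$$
Potter's bounds give $Lg(s_i-s_j)^2\ge c|i-j|^H$, which proves the second assertion. The first follows from the same Hölder inequality, Lemma A.4(3) and the identity $E\sqrt{V_L(s_i)V_L(s_j)}=e^{-L\gamma(s_i,s_j)/8}$. ∎
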